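# A short proof of the information criterion for gradient tree boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lunde, Kleppe and Skaug (2020) found that the optimism of a greedy split on an uninformative feature is governed by the maximum of a Cox–Ingersoll–Ross process. A short, self-contained proof is given. Training and test loss are written exactly in terms of one random walk. The walk is then coupled to Brownian motion using only the ordinary central limit theorem and Doob's inequality. No M-estimator asymptotics, information-criterion expansions or functional limit theorems are cited. The same coupling gives convergence of the expected optimism, which holds as soon as the optimism of the root is finite for one sample size.

## 1 Introduction

This article concerns the decision whether to split a leaf in gradient tree boosting (Friedman, 2001; Chen and Guestrin, 2016). A split never increases the training loss, and searching over split points makes the apparent gain larger still. The gain must therefore be corrected for its *optimism*, the expected excess of test loss over training loss. Counting parameters as in Akaike (1974) does not account for the search.

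Lunde, Kleppe and Skaug (2020), henceforth LKS, obtained the correction for a feature that is independent of the response. Their main result has two parts. First, as the split point varies, the gap between the reductions in training and test loss converges to a time-changed Cox–Ingersoll–Ross (CIR) process (Cox et al., 1985). Second, the optimism of the greedy split is asymptotically that of the unsplit leaf, multiplied by one plus the expected maximum of this process.

The training loss alone belongs to the classical theory of maximally selected and change-point statistics (Hawkins, 1977; Miller and Siegmund, 1982; Gombay and Horváth, 1990). Wiggins and LaMont (2015) reached a closely related penalty for change-point models by Taylor expansion and Gaussian approximation. Amari et al. (2001) described the training and test errors of non-identifiable models through a common Gaussian field.

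In this article we prove both parts of the result of LKS from a single approximation. The simplification comes from measuring every fitted model against the best *population* constant, where LKS measure the split against the *fitted* constant. Both losses are then explicit sums of squares. These sums agree uniformly over split points, so the selected split needs no separate analysis.

Section 2 fixes notation, and Section 3 gives the exact losses and the theorem. Section 4 checks the statement against that of LKS. Section 5 compares the derivations, and Section 6 discusses scope. The proof is completed in Appendices A and B.

## 2 Gradient tree boosting

Consider one node and one feature $x$, with distribution function $F$. Second order boosting charges observation $i$ the loss

$$\hat l_i(w)=l_i+g_iw+\tfrac12h_iw^2 \tag{1}$$

for adding $w$ to its current prediction. As in LKS, all losses below refer to (1). The vectors $(x_i,l_i,g_i,h_i)$, $i=1,\dots,n$, are i.i.d., and $l_i,g_i,h_i$ are integrable. A leaf holding the index set $A$ receives the weight

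$$\hat w_A=-\sum_{i\in A}g_i\Big/\sum_{i\in A}h_i. \tag{2}$$

We take $h_i>0$, which for a convex loss is necessary for (2) to be defined almost surely.

Relabel the sample so that $x_1\le\dots\le x_n$, breaking ties by the original index. Model $0$, the *root*, has the single leaf $\{1,\dots,n\}$. Model $k$, a *stump*, splits at $x_k$ and has the leaves $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$. For a fixed $0<\epsilon<\frac12$, the candidate splits are

$$\mathcal K_n=\{k:\ x_k<x_{k+1},\ \epsilon\le k/n\le1-\epsilon\}. \tag{3}$$

Let $p_A$ be the probability that a new observation falls in leaf $A$. It equals $1$ for the root, and $F(x_k)$ or $1-F(x_k)$ for the leaves of stump $k$.

## 3 Information theoretic approach to a single split

### 3.1 Model selection problem

Let $L_k$ be the average training loss of model $k$. Let $L_k^0$ be its expected loss on an independent test observation, given the training data. The reductions in loss due to split $k$ are

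$$\mathcal R_k=L_0-L_k,\qquad \mathcal R_k^0=L_0^0-L_k^0 .$$

The greedy split $\hat k$ is the smallest maximizer of $\mathcal R_k$ over $\mathcal K_n$. If $\mathcal K_n$ is empty, we put $\hat k=0$ and read maxima over $\mathcal K_n$ as $0$. The optimisms are

$$C_{\rm root}=E[L_0^0-L_0],\qquad C_{\rm stump}=E[L_{\hat k}^0-L_{\hat k}]. \tag{4}$$

### 3.2 Exact training and test loss

Put

$$\mu=Eh_1,\quad w_0=-Eg_1/\mu,\quad \psi_i=g_i+h_iw_0,\quad \sigma^2=E\psi_1^2,\quad c=\sigma^2/\mu. \tag{5}$$

Thus $E\psi_i=0$, and $c/n$ is the quantity $\hat C_{\rm root}$ of LKS (Appendix A.5).

**Assumption.** *The feature $x_i$ is independent of $(g_i,h_i)$, and $\sigma^2<\infty$.*

This is the null hypothesis in the form LKS use it. Sorting depends only on the features, so the sorted pairs $(g_i,h_i)$ are still i.i.d. and independent of the features.

For an index set $A$, write

$$\Psi_A=\sum_{i\in A}\psi_i,\qquad H_A=\sum_{i\in A}h_i,\qquad d_A=\hat w_A-w_0=-\Psi_A/H_A.$$

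By (1), $\hat l_i(w_0+d)=\hat l_i(w_0)+\psi_id+\frac12h_id^2$. Summed over a leaf with $d=d_A$, the last two terms give $-\frac12H_Ad_A^2$. For a test observation in that leaf, independence shows that they have mean $\frac12\mu d_A^2$. With $\bar L=n^{-1}\sum_i\hat l_i(w_0)$, we therefore have exactly

$$L_k=\bar L-\frac{Q_k}{2n},\qquad L_k^0=E\bar L+\frac{Q_k^0}{2n}, \tag{6}$$

where, summing over the leaves of model $k$,

$$Q_k=\sum_AH_Ad_A^2,\qquad Q_k^0=\sum_An\mu p_Ad_A^2. \tag{7}$$

In particular, the optimisms are well defined in $[0,\infty]$, and

$$2nC_{\rm root}=E[Q_0+Q_0^0],\qquad 2nC_{\rm stump}=E[Q_{\hat k}+Q_{\hat k}^0]. \tag{8}$$

The two sums in (7) differ only in the factors $H_A$ and $n\mu p_A$, whose ratio tends to one.

### 3.3 Optimism from greedy splitting over one feature

Let $S$ be the stationary CIR process, independent of the features, with dynamics and clock

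$$dS(t)=2(1-S(t))\,dt+2\sqrt{2S(t)}\,d\beta(t),\qquad \tau(u)=\frac12\log\frac{u(1-\epsilon)}{\epsilon(1-u)}. \tag{9}$$

Here $\beta$ is a Brownian motion.

**Theorem.** *Let the Assumption hold.*

**(i)** *For each $n$, the process $S$ can be constructed jointly with the sample so that*

$$\max_{k\in\mathcal K_n}\Big(\big|2n\mathcal R_k-cS(\tau(k/n))\big|+\big|2n\mathcal R_k^0+cS(\tau(k/n))\big|\Big)\overset{p}{\longrightarrow}0. \tag{10}$$

*Hence, jointly over candidate splits with $k/n\to u$, and as a process on $[\epsilon,1-\epsilon]$ when $F$ is continuous,*

$$n\big(\mathcal R_k-\mathcal R_k^0+\hat C_{\rm root}\big)\overset{D}{\longrightarrow}c\,\big(1+S(\tau(u))\big). \tag{11}$$

**(ii)** *Suppose that the root weight has finite variance for at least one sample size $m$. Then*

$$nC_{\rm root}\to c,\qquad nC_{\rm stump}=c\Big(1+E\max_{k\in\mathcal K_n}S(\tau(k/n))\Big)+o(1). \tag{12}$$

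*If $F$ is continuous, the expected maximum tends to $E\max_{0\le t\le\tau(1-\epsilon)}S(t)$. If the feature takes $a+1\ge2$ values, with cumulative probabilities $\epsilon<u_1<\dots<u_a<1-\epsilon$, it tends to $E\max_{1\le j\le a}S(\tau(u_j))$.*

**(iii)** *In the latter case, if $m=1$ is allowed, $nC_{\rm stump}$ has the same limit when the restriction $\epsilon\le k/n\le1-\epsilon$ is dropped from (3).*

Equations (11) and (12) correspond to Equations (22) and (24) of LKS. Equation (10) also proves their observation that the two loss curves are asymptotically mirror images.

## 4 Checks on the statement

LKS state their result informally. This section explains the three points at which it had to be made precise. It is not used in the proof.

### 4.1 The uncentred loss difference

Equation (22) of LKS is printed with $n(L_k^0-L_k)$ on the left. Their Appendix A.5 identifies this with the left side of (11), and (11) is what they derive. The printed version cannot hold literally. By (6) and (15) below,

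$$n(L_k^0-L_k)=n(E\bar L-\bar L)+c\big(Z^2+S(\tau(k/n))\big)+o_p(1),$$

with $Z$ standard normal. For squared error loss with $y_i\sim N(0,1)$ and current prediction $0$, the first term is $n-\sum_iy_i^2$, which has order $\sqrt n$. In general this term has mean zero and does not depend on $k$, so it affects neither (11) nor (12). The constant $1$ in the criterion is $EZ^2$.

### 4.2 The variance condition

LKS presuppose a finite variance, since they approximate the root optimism by $E[h]\operatorname{Var}(\hat w)$ in their Equation (19). The condition is necessary. If it fails, then $Q_0^0=n\mu(\hat w-w_0)^2$ has infinite mean, and $C_{\rm root}=\infty$ for every $n$. It holds with $m=1$ whenever $h$ is bounded away from zero, as for squared error loss.

The requirement $m=1$ in (iii) is also necessary. With positive probability, one observation takes the smallest value of the feature and all the others take the largest. The unrestricted search then creates a leaf of size one, so $C_{\rm stump}=\infty$ unless $E(\psi_1/h_1)^2<\infty$.

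### 4.3 The trimming constant

For a continuous feature, LKS confine the search to $(\epsilon,1-\epsilon)$ in their Appendix A.6. Some such restriction is needed when $c>0$. For the unrestricted search, (8), (15) and Fatou's lemma give

$$\liminf_n nC_{\rm stump}\ge\frac c2\,E\max_{0\le t\le\tau(1-\epsilon)}S(t)\quad\text{for every }\epsilon.$$

The right side diverges as $\epsilon\to0$, because $S$ is almost surely unbounded on $[0,\infty)$.

## 5 Comparison with earlier derivations

The following table shows what becomes of each step in the derivation of LKS.

| Step in LKS | Replacement |
|---|---|
| Approximation of test minus training loss, imported from the theory of information criteria (A.1) | The identity (6) |
| Modified loss, gradients and parameters relative to the fitted root (A.2) | Not needed |
| M-estimator theory, Donsker's theorem, and the degenerate joint laws of scores and weights (A.3–A.5) | Substitution of one coupling into (7) |
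| Cited time change to an Ornstein–Uhlenbeck process, then Itô's formula (A.6) | One covariance, then the same use of Itô's formula |
| A further expansion to locate the greedy split (B) | Immediate from uniformity |
| Passage from limit laws to expectations, made without proof | Proved in Appendix B.1 |

The usual route to maximally selected statistics cites an invariance principle (see Csörgő and Horváth, 1997). It gives the limit law of the training gain, and leaves the test loss and the expectations to be treated separately. Here the one approximation (15) serves all three purposes.

Several ingredients are classical. The lemma in Appendix A.1 is a known form of the invariance principle, and coupling by blocks is an established way to prove such results (see Major, 1978; Philipp, 1980). We include a full proof so that no difficulty is left in a citation. The time change is the one in Anderson and Darling (1952), and the CIR formulation is due to LKS. Doukhan and Lang (2009) also control the moments of a ratio by treating it as a weighted average.

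## 6 Discussion

The CIR criterion follows from completing a square in each leaf and replacing one random walk by Brownian motion. The Hessian needs only a first moment, where the regularity conditions of LKS ask for a second. The feature may have any distribution.

Like the result of LKS, the theorem concerns one uninformative feature and the quadratic loss (1), with the earlier trees held fixed. Their use of the criterion for informative or mutually dependent features is an approximation supported by experiments, and nothing is claimed about it here.

## References

Akaike, H. (1974). A new look at the statistical model identification. *IEEE Transactions on Automatic Control* 19, 716–723.

Amari, S., H. Park and T. Ozeki (2001). Geometrical singularities in the neuromanifold of multilayer perceptrons. *Advances in Neural Information Processing Systems* 14.

Anderson, T. W. and D. A. Darling (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Annals of Mathematical Statistics* 23, 193–212.

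Chen, T. and C. Guestrin (2016). XGBoost: A scalable tree boosting system. *Proceedings of KDD 2016*, 785–794.

Cox, J. C., J. E. Ingersoll and S. A. Ross (1985). A theory of the term structure of interest rates. *Econometrica* 53, 385–407.

Csörgő, M. and L. Horváth (1997). *Limit Theorems in Change-Point Analysis*. Wiley.

Doukhan, P. and G. Lang (2009). Evaluation for moments of a ratio with application to regression estimation. *Bernoulli* 15. arXiv:0805.0228.

Friedman, J. H. (2001). Greedy function approximation: A gradient boosting machine. *Annals of Statistics* 29, 1189–1232.

Gombay, E. and L. Horváth (1990). Asymptotic distributions of maximum likelihood tests for change in the mean. *Biometrika* 77, 411–414.

Hawkins, D. M. (1977). Testing a sequence of observations for a shift in location. *Journal of the American Statistical Association* 72, 180–186.

Lunde, B. Å. S., T. S. Kleppe and H. J. Skaug (2020). An information criterion for automatic gradient tree boosting. arXiv:2008.05926.

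Major, P. (1978). On the invariance principle for sums of independent identically distributed random variables. *Journal of Multivariate Analysis* 8, 487–517.

Miller, R. and D. Siegmund (1982). Maximally selected chi square statistics. *Biometrics* 38, 1011–1016.

Philipp, W. (1980). Weak and $L^p$-invariance principles for sums of $B$-valued random variables. *Annals of Probability* 8, 68–82.

Wiggins, P. A. and C. H. LaMont (2015). The development of an information criterion for change-point analysis. arXiv:1505.05572.

---

# Appendix

## A Derivation of Equation (10)

### A.1 Coupling the scores to Brownian motion

Write $\Psi_k=\psi_1+\dots+\psi_k$. We use Doob's inequality, $E\max_{j\le N}M_j^2\le4EM_N^2$ for a square integrable martingale $M$.

**Lemma.** *For each $n$, a standard Brownian motion $W$ on $[0,1]$ can be constructed from $\psi_1,\dots,\psi_n$ and independent auxiliary randomness, so that*

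$$E\max_{k\le n}\big(\Psi_k/\sqrt n-\sigma W(k/n)\big)^2\to0.$$

*Proof.* The case $\sigma=0$ is trivial, so take $\sigma=1$. By the central limit theorem, the quantile function of $\Psi_b/\sqrt b$ converges pointwise to the standard normal one as $b\to\infty$. All these functions have norm $1$ in $L^2(0,1)$, so they also converge in $L^2$. Hence $\Psi_b$ can be coupled with some $\xi\sim N(0,b)$ so that $E(\Psi_b-\xi)^2=b\delta_b$, where $\delta_b\to0$.

Fix $b$ and cut the scores into blocks of length $b$, completing the last block with independent copies. Independently for each block, draw $\xi$ from its conditional law given the block sum. Then draw a Brownian path on $[0,b]$ conditioned to end at $\xi$. Joined end to end, these paths form a standard Brownian motion $B$. Put $e_k=\Psi_k-B(k)$.

At the block ends, $(e_{jb})_j$ is a centred random walk with step variance $b\delta_b$. Doob's inequality gives $E\max_{jb<n}e_{jb}^2\le4n\delta_b$. Within the blocks, the variables $V_j=\max_{0\le i\le b}(e_{jb+i}-e_{jb})^2$ are identically distributed and integrable, so

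$$E\max_{jb<n}V_j\le\sqrt n+nE(V_0-\sqrt n)_+=o(n).$$

Thus $\limsup_nn^{-1}E\max_{k\le n}e_k^2\le8\delta_b$ for every $b$. For each $n$, use the $b\le n$ that minimizes this expectation, and set $W(u)=B(nu)/\sqrt n$. ∎

By construction, $W$ is independent of the features.

### A.2 The CIR process

For $\epsilon\le u\le1-\epsilon$, put

$$Z=W(1),\qquad U(\tau(u))=\frac{W(u)-uW(1)}{\sqrt{u(1-u)}},\qquad S=U^2.$$

Expanding the squares gives

$$\frac{W(u)^2}{u}+\frac{(W(1)-W(u))^2}{1-u}=Z^2+S(\tau(u)). \tag{13}$$

The process $U$ is continuous, centred and Gaussian. For $u\le v$,

$$E\big[U(\tau(u))U(\tau(v))\big]=\frac{u(1-v)}{\sqrt{u(1-u)v(1-v)}}=e^{-(\tau(v)-\tau(u))}.$$

So $U$ is the stationary Ornstein–Uhlenbeck process, $dU=-U\,dt+\sqrt2\,d\tilde\beta$ for a Brownian motion $\tilde\beta$. Itô's formula gives $dS=2(1-S)\,dt+2\sqrt2\,U\,d\tilde\beta$. This is (9) with $\beta=\int\operatorname{sgn}(U)\,d\tilde\beta$, which is a Brownian motion by Lévy's characterization.

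Note that $Z^2+\max S$ is at most a constant times $\max W^2$, and is therefore integrable.

### A.3 Limiting distribution of the losses

For a leaf $A=\{i+1,\dots,j\}$, put $\lambda_A=(j-i)/n$ and $W_A=W(j/n)-W(i/n)$. Uniformly over the leaves of the root and of all candidate stumps,

$$\Psi_A/\sqrt n=\sigma W_A+o_p(1),\qquad H_A/n=\mu\lambda_A+o_p(1),\qquad p_A=\lambda_A+o_p(1). \tag{14}$$

The first relation is the Lemma. The second holds because the strong law of large numbers implies $\max_{k\le n}|h_1+\dots+h_k-k\mu|=o_p(n)$. The third is the Glivenko–Cantelli theorem, since for $k\in\mathcal K_n$ the empirical distribution function at $x_k$ equals $k/n$.

Now $\lambda_A\ge\epsilon$ and $|W_A|\le2\max|W|=O_p(1)$. Substituting (14) therefore shows that

$$H_Ad_A^2=\frac{\Psi_A^2}{H_A}\qquad\text{and}\qquad n\mu p_Ad_A^2=\frac{n\mu p_A\Psi_A^2}{H_A^2}$$

both equal $cW_A^2/\lambda_A+o_p(1)$, uniformly in $A$. Sum over the leaves and apply (13). With $Q_0^*=cZ^2$ and $Q_k^*=c\big(Z^2+S(\tau(k/n))\big)$, we obtain

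$$\Delta_n:=\max_{k\in\mathcal K_n\cup\{0\}}\big(|Q_k-Q_k^*|+|Q_k^0-Q_k^*|\big)\overset{p}{\longrightarrow}0. \tag{15}$$

By (6), $2n\mathcal R_k=Q_k-Q_0$ and $2n\mathcal R_k^0=Q_0^0-Q_k^0$. The left side of (10) is thus at most $2\Delta_n$. This proves (10), and (11) follows from the continuity of $S$. ∎

## B Maximal CIR as the limit of optimism

### B.1 Convergence in mean

We show that $E\Delta_n\to0$ under the hypothesis of (ii). The $Q_k^*$ are bounded by a constant times $\max W^2$, and each model has at most two leaves. By (7) and (15), it is therefore enough that

$$Y_n=\max_A\,(H_A+n\mu)\,d_A^2$$

be uniformly integrable for large $n$. Here $A$ ranges over the initial and final segments of $\{1,\dots,n\}$ with at least $\epsilon n\ge m$ elements. There are at most $2n$ of them.

Put $\rho=Ee^{-h_1}\in(0,1)$, and choose $\theta>0$ with $e^\theta\rho^\epsilon<1$. Separating the cases $H_A\ge\theta n$ and $H_A<\theta n$ gives

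$$Y_n\le\frac{4(\theta+\mu)}{\theta^2}\max_{k\le n}\frac{\Psi_k^2}{n}+(\theta+\mu)\,n\sum_Ad_A^2\,e^{\theta n-H_A}. \tag{16}$$

The first term is uniformly integrable. Indeed, by the Lemma, $\max_k\Psi_k^2/n$ is at most $2\sigma^2\max W^2$ plus a term that tends to zero in mean.

For the second term, let $J$ range over the $m$-element subsets of $A$. Each index lies in equally many of them, so $d_A=\sum_JH_Jd_J/\sum_JH_J$. As this is a weighted average, $d_A^2\le\sum_Jd_J^2$. By hypothesis $v=Ed_J^2$ is finite, and $d_J$ is independent of $H_{A\setminus J}$. Hence

$$E\big[d_A^2e^{-H_A}\big]\le\sum_JE\big[d_J^2\big]\,E\big[e^{-H_{A\setminus J}}\big]\le n^mv\,\rho^{\epsilon n-m}.$$

The second term of (16) thus has mean $O\big(n^{m+2}(e^\theta\rho^\epsilon)^n\big)$, which tends to zero. It follows that $E\Delta_n\to0$.

### B.2 The greedy split

By (8), $|nC_{\rm root}-c|\le E\Delta_n\to0$. The greedy split maximizes $Q_k$ over $\mathcal K_n$, so the definition of $\Delta_n$ gives

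$$\Big|Q_{\hat k}-c\Big(Z^2+\max_{k\in\mathcal K_n}S(\tau(k/n))\Big)\Big|\le\Delta_n,\qquad |Q_{\hat k}^0-Q_{\hat k}|\le\Delta_n.$$

Taking expectations in (8) proves (12).

Almost surely, the set $\mathcal K_n/n$ converges in Hausdorff distance to $[\epsilon,1-\epsilon]$ in the continuous case, and to $\{u_1,\dots,u_a\}$ in the finite case. Since $S$ is independent of $\mathcal K_n$, we may use one copy of $S$ for all $n$ in (12). It is continuous and has an integrable maximum, so dominated convergence gives the two limits in (ii). ∎

### B.3 Features with finitely many values

The limit in (ii) depends only on the differences $\tau(u_j)-\tau(u_i)$, which do not involve $\epsilon$. We may thus take $\epsilon$ smaller than the probability of each value of the feature.

The restricted and unrestricted searches agree unless some value occurs fewer than $\epsilon n$ times. This event is independent of the pairs $(g_i,h_i)$, and it has exponentially small probability by the Chernoff bound for the binomial distribution. Since $d_A$ is the $h_i$-weighted average of the ratios $-\psi_i/h_i$ over $A$, Jensen's inequality gives, for every split $k$,

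$$0\le Q_k+Q_k^0\le\sum_{i=1}^n(h_i+n\mu)\,\psi_i^2/h_i^2.$$

When $m=1$, the right side has mean $O(n^2)$, because $\psi_i^2/h_i\le\psi_i^2+\psi_i^2/h_i^2$. By (8), the two searches give values of $nC_{\rm stump}$ whose difference tends to zero. This proves (iii). ∎
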